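# An elementary algorithm for the MinSum linear separator in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ red and blue points in the plane, no three collinear, we look for a line that minimizes the sum of its distances to the points it misclassifies. Aronov et al. solve this problem in $O(n^{4/3}\log^{1+\epsilon} n)$ deterministic time or $O(n^{4/3})$ expected time by constructing a level of a line arrangement. We obtain both bounds from one deterministic $O(n^{4/3})$ time algorithm whose only subroutine is sorting. This running time already follows from known level algorithms; the contribution is a simpler, self-contained proof. It uses no dynamic convex hulls or cuttings, and it assumes no bound on the size of a level.

## 1 Introduction

Let $P=R\cup B$ consist of $p\ge1$ red points $R$ and $q\ge1$ blue points $B$ in the plane. The $n=p+q$ points are distinct and no three are collinear. A unit vector $u$ and a number $c$ define an *approximate separator* $H=\{z: u\cdot z=c\}$, with red side $u\cdot z<c$ and blue side $u\cdot z>c$. Points on $H$ may be assigned to either side. Writing $x_+=\max(x,0)$, the total distance from $H$ to the misclassified points is

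$$s(H)=\sum_{z\in R}(u\cdot z-c)_+ +\sum_{z\in B}(c-u\cdot z)_+ .$$

The MinSum problem asks for a separator of least cost $s(H)$. Running times refer to the real RAM.

Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara and Urrutia [3] study four error criteria in every dimension. We take as their main result the planar MinSum theorem [3, Theorem 3.7], with the two time bounds quoted in the abstract. Their theorems on the other criteria and on dimensions $d\ge3$ are separate statements, which we do not reprove.

Their algorithm begins by constructing two levels of the dual arrangement, and the difficulty lies in that step. Their time bounds are those given by Dey's bound on the size of a level [8], combined with either a sweep using dynamic convex hulls [9, 6] or Chan's randomized algorithm [5]. Chan, Cheng and Zheng [7, Section 5] later constructed a level deterministically in $O(n^{4/3})$ time. Theirs is the closest work to ours and the simplest earlier route to the theorem that we know. It relies on Chazelle's deterministic vertex-sensitive cuttings and on Dey's bound for a band of levels. Recent preprints improve Dey's bound itself ([14]; see also [4, Section 1.1]), but the theorem does not need these stronger results.

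We keep the accounting of [7], which charges subproblems to a band of levels, and show that the cuttings are unnecessary. It suffices to sort the points at the two ends of an interval of directions. If the two orders nearly agree, we discard points. If they do not, we split the interval at a median.

## 2 MinSum

Once the direction $u$ is fixed, the problem is one-dimensional, so we begin there.

### 2.1 $d=1$

The position of the optimum below appears in [3, Lemma 3.3]. We derive it, with its cost, from a standard formula for the sum of the $q$ largest numbers (see, e.g., [13]).

**Lemma 2.1.** *Give each $z\in P$ a real value $h_z$, and let $T$ be a set of $q$ points with the largest values. Then*

$$\min_c\Big(\sum_{z\in R}(h_z-c)_+ +\sum_{z\in B}(c-h_z)_+\Big)=\sum_{z\in T}h_z-\sum_{z\in B}h_z ,$$

*and every $c$ between the $q$-th and $(q+1)$-st largest values attains the minimum.*

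*Proof.* Since $(-x)_+=x_+-x$, the expression being minimized equals

$$\sum_{z\in P}(h_z-c)_+-\sum_{z\in B}(h_z-c)\ \ge\ \sum_{z\in T}(h_z-c)-\sum_{z\in B}(h_z-c).$$

Equality holds for the stated values of $c$. On the right $c$ cancels, because $|T|=|B|$. ∎

### 2.2 $d=2$

We treat the directions $u_t=(t,1)/\sqrt{1+t^2}$ with $-1\le t\le1$. Four runs, with $P$ rotated by multiples of $90^\circ$, cover all directions.

Call $t\in\mathbb R$ the *time* and $h_z(t)=tx_z+y_z$ the *height* of the point $z=(x_z,y_z)$. At time $t$, order $P$ by decreasing height, breaking ties in favor of the larger $x$-coordinate. Two points change order at most once, when their heights become equal, and the one with the larger $x$-coordinate then moves ahead. We call this event a *swap*. No three points are collinear, so the two points occupy consecutive positions $i$ and $i+1$. We call $i$ the *level* of the swap. Simultaneous swaps have different levels.

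Let $T_i(t)$ be the set of the first $i$ points at time $t$, with $T_i=\emptyset$ for $i\le0$ and $T_i=P$ for $i\ge n$. This set changes only at swaps of level $i$, each of which exchanges one of its points. By Lemma 2.1, the least cost in direction $u_t$ is the continuous, nonnegative function

$$s(t)=u_t\cdot\Big(\sum_{z\in T_q(t)}z-\sum_{z\in B}z\Big). \tag{1}$$

**Observation 2.2.** If no swap of level $q$ occurs in $(a,b)$, then the minimum of $s$ on $[a,b]$ is attained at $a$ or at $b$.

Indeed, with $t=\tan\theta$, formula (1) reads $s=\alpha\sin\theta+\beta\cos\theta$ on this interval, for constants $\alpha,\beta$. Its second derivative is $-s\le0$, so $s$ is concave in $\theta$. This argument is familiar from the median line problem. It also shows that the stationary point examined in [3, Section 3.2] is a maximum when its cost is positive, which is why we examine endpoints.

**Pruning and splitting.** We compare the orders at times $a$ and $b$ through

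$$D_i(a,b)=|T_i(a)\setminus T_i(b)|=|T_i(b)\setminus T_i(a)|.$$

The next two lemmas deal with small and large values of $D_i$. Both adapt ideas from ham-sandwich algorithms. Lo, Matoušek and Steiger [11] discard lines by inspecting the two walls of a slab, and Megiddo [12] pairs lines and takes a median crossing.

**Lemma 2.3.** *Let $a<b$ and let $w>0$ be even. Suppose that $D_{q-w}(a,b)\le w/2$ and $D_{q+w}(a,b)\le w/2$, and put*

$$U'=T_{q-w}(a)\cap T_{q-w}(b),\qquad V'=T_{q+w}(a)\cup T_{q+w}(b).$$

*Then $|V'\setminus U'|\le3w$, and for all $t\in[a,b]$ we have $U'\subseteq T_{q-w/2}(t)$ and $T_{q+w/2}(t)\subseteq V'$.*

*Proof.* We have $U'\subseteq V'$, $|V'|\le|T_{q+w}(a)|+w/2$ and $|U'|\ge|T_{q-w}(a)|-w/2$. This gives the size bound.

Let $z\in U'$. Two points swap at most once, so a point that precedes $z$ at time $t$ also precedes it at $a$ or at $b$. Hence $z$ and all its predecessors at time $t$ lie in $T_{q-w}(a)\cup T_{q-w}(b)$. This set has at most $q-w/2$ points, so $z\in T_{q-w/2}(t)$.

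Let $z\in P\setminus V'$. Every point of $T_{q+w}(a)\cap T_{q+w}(b)$ precedes $z$ at both $a$ and $b$, and hence at $t$. There are at least $q+w/2$ such points, so $z\notin T_{q+w/2}(t)$. ∎

**Lemma 2.4.** *Let $a<b$, $w\ge16$ and $D_i(a,b)>w/2$. Pair the points of $T_i(a)\setminus T_i(b)$ arbitrarily with those of $T_i(b)\setminus T_i(a)$, and let $m$ be a median of the swap times of the pairs. Then each of $(a,m]$ and $(m,b]$ contains at least $(w/32)^2$ swaps with levels in $[i,i+w]$.*

*Proof.* Put $D=D_i(a,b)$, and write each pair as $(z,z')$ with $z\in T_i(a)$. The point $z$ precedes $z'$ at $a$ and follows it at $b$, so the pair does swap in $(a,b]$.

At least $D/2$ pairs have swapped by time $m$. For each of them $z\notin T_i(m)$ or $z'\in T_i(m)$, so each contributes a point to the symmetric difference of $T_i(a)$ and $T_i(m)$. Hence $D_i(a,m)\ge D/4$.

At least $D/2$ pairs have not yet swapped at a time $m^-$ immediately before $m$, and the same argument gives $D_i(m^-,b)\ge D/4$. At most one swap of level $i$ occurs at time $m$. Therefore both $D_i(a,m)$ and $D_i(m,b)$ are at least $D/4-1\ge w/16$.

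On either interval $D_{j+1}\ge D_j-1$ for every $j$, because $T_{j+1}$ adds at most one point to $T_j$. So every integer $j\in[i,i+w/32]$ has $D_j\ge w/32$, and the interval contains at least $w/32$ swaps of level $j$. There are at least $w/32$ such integers. ∎

**Counting swaps.** The following bound and its proof by chains are due to Dey [8]. We give the whole argument, describing the chains as the paths of moving tokens.

**Lemma 2.5.** *Any $k\ge1$ levels together have at most $4k^{2/3}n^{4/3}$ swaps.*

*Proof.* For each of these swaps, draw the segment joining its two points. A swap at time $t$ gives a segment of slope $-t$. Let $E$ be the number of segments and $X$ the number of pairs of segments that cross in their interiors. We first show that $X\le k^2n^2$.

For each of the $k$ levels $i$, keep one *token* of level $i$ on every point of $T_i(t)$. At a swap of level $i$, the point leaving $T_i$ passes this token along the segment to the point entering. Thus every token follows a polygonal path from left to right, and its height (that of its holder) is continuous in time. We use the following fact.

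(∗) If a token passes through an interior point $z$ of a segment at time $\tau$, then its height equals that of $z$ at time $\tau$ and exceeds that of $z$ at all other times.

Indeed, the token is to the left of $z$ before $\tau$ and to the right of $z$ afterwards. So the difference of heights strictly decreases until it vanishes at $\tau$, and then strictly increases.

Suppose that two segments cross at $z$. Their slopes differ, so they are traversed at different times $\tau<\tau'$, by tokens $\sigma$ and $\sigma'$ respectively. By (∗), $\sigma$ is lower than $\sigma'$ at time $\tau$ and higher at time $\tau'$. Choose $t\in(\tau,\tau')$ at which their heights agree, and let $v$ and $v'$ be their holders at that time. Then $x_{v'}<x_z<x_v$. Label the crossing pair with $v$, $v'$ and the levels of $\sigma$ and $\sigma'$.

The label determines $t$, the swap time of $v$ and $v'$, and hence both tokens. The path of $\sigma$ up to $v$ has slopes at least $-t$, while the path of $\sigma'$ from $v'$ onward has slopes less than $-t$. These two subpaths therefore meet only at $z$, and the label determines the crossing pair. There are at most $k^2n^2$ labels, so $X\le k^2n^2$.

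We finish with the crossing lemma [2, 10], using the proof of Chazelle, Sharir and Welzl (see [1]). We may assume $E\ge4n$. By Euler's formula, a straight-line drawing with $n'$ vertices and $E'$ edges has at least $E'-3n'$ crossing pairs. Keep each point of $P$ independently with probability $\rho=4n/E$, apply this inequality to the induced drawing, and take expectations:

$$\rho^4X\ge\rho^2E-3\rho n=\rho n .$$

Thus $E^3\le64n^2X\le64k^2n^4$. ∎

**The algorithm.** A call receives an interval $[a,b]$, a power of two $w\ge8$, and sets $U\subseteq V\subseteq P$ such that

$$|V\setminus U|\le6w,\qquad U\subseteq T_{q-w}(t)\ \text{ and }\ T_{q+w}(t)\subseteq V\quad\text{for all }t\in[a,b]. \tag{2}$$

The points of $V\setminus U$ are *active*. We store only the list of active points, the number $|U|$, and the vector sum of $U$. The vector sum of $B$ is computed once. For $t\in[a,b]$ and $|i-q|\le w$, the set $T_i(t)$ consists of $U$ and the first $|T_i|-|U|$ active points, so we find it by sorting the active points.

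**Algorithm 1:** Search$(a,b,w,U,V)$

1. If $w=8$, evaluate (1) at $a$, at $b$, and at every time in $(a,b)$ when two active points swap. Record the best time seen so far, and return.
2. Sort the active points at times $a$ and $b$, and compute $D_{q-w}(a,b)$ and $D_{q+w}(a,b)$.
3. (*Split.*) If $D_i(a,b)>w/2$ for some $i\in\{q-w,q+w\}$, choose such an $i$ and compute $m$ as in Lemma 2.4. Call Search$(a,m,w,U,V)$ and Search$(m,b,w,U,V)$.
4. (*Prune.*) Otherwise compute $U'$ and $V'$ as in Lemma 2.3, and call Search$(a,b,w/2,U',V')$.

We start with Search$(-1,1,W,\emptyset,P)$, where $W\le4n$ is the least power of two that is at least $\max(n,8)$. At the end, Lemma 2.1 turns the best recorded time into a separator with one more sort.

**Theorem 2.6.** *The* MinSum *problem for $n$ points in the plane, no three collinear, can be solved deterministically in $O(n^{4/3})$ time on the real RAM.*

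*Proof.* The first call satisfies (2). Splitting clearly preserves (2), and pruning preserves it by Lemma 2.3. The recursion ends, because pruning halves $w$ and, by Lemma 2.4, each part of a split interval contains fewer swaps than the whole.

The intervals that reach Step 1 cover $[-1,1]$. By (2), a swap of level $q$ in the interior of such an interval involves two active points, so its time is evaluated. By Observation 2.2, the algorithm finds the minimum of $s$.

Apart from its recursive calls, a call with parameter $w$ takes $O(w\log w)$ time. Step 1 handles at most 48 points, and Steps 2 and 3 sort $O(w)$ items. In Step 4 we have $U\subseteq U'\subseteq V'\subseteq V$, so only active points are moved.

Let $N_w$ be the number of calls with parameter $w$ that do not split. Their intervals $(a,b]$ partition $(-1,1]$. At most $N_{2w}$ of these calls were not created by a split, where we put $N_{2W}=1$ to account for the first call. By Lemma 2.4, the interval of each of the others contains at least $(w/32)^2$ swaps with levels in $[q-w,q+2w]$. By Lemma 2.5, these levels have $O(w^{2/3}n^{4/3})$ swaps in all. Hence

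$$N_w\le N_{2w}+O\big((n/w)^{4/3}\big),$$

and summing the geometric series gives $N_w=O((n/w)^{4/3})$.

The calls with parameter $w$ form a binary forest with $N_w$ leaves, in which every internal node has two children. So there are fewer than $2N_w$ of them. Summing over $w=2^j$, the total time is

$$O\Big(\sum_w (n/w)^{4/3}\,w\log w\Big)=O\Big(n^{4/3}\sum_{j\ge3}j\,2^{-j/3}\Big)=O(n^{4/3}).\qquad ∎$$

Theorem 2.6 implies both the deterministic and the expected bound of [3, Theorem 3.7], under the same assumptions.

Table 1: Routes to the planar MinSum theorem. Each uses a form of Dey's bound, proved here as Lemma 2.5.

| Route | Time | Algorithmic tool |
|---|---|---|
| [3] with [9, 6] | $O(n^{4/3}\log^{1+\epsilon}n)$ | dynamic convex hulls |
| [3] with [5] | $O(n^{4/3})$ expected | randomized level construction |
| [3] with [7] | $O(n^{4/3})$ | deterministic vertex-sensitive cuttings |
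| Theorem 2.6 | $O(n^{4/3})$ | sorting |
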